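# A SHARP EXPONENT FOR LINEAR RULES IN MINIMAX MULTIPLE CLASSIFICATION WITH A COMMON COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara, Mizuno, and Nakata [6] classify a sample into one of $m$ classes by comparing $m$ linear functions, when only the first two moments of each class are known. Their criterion $\bar\alpha$ is the worst-case misclassification probability of the worst class. In this paper, we ask how close any such linear rule can come to the best unrestricted rule.

Suppose that all the classes share one covariance matrix, and let the dimension be arbitrary. We prove that the largest possible ratio between the two optimal values of $\bar\alpha$ is $m^{2/5}$, up to powers of $\log m$. For the lower bound, we construct instances on which every linear rule has $\bar\alpha\ge 1/2$, while a one-against-one rule has $\bar\alpha=O(m^{-2/5}\log^3 m)$. For the upper bound, we turn any rule into a linear one at the cost of a factor $O(m^{2/5}\log^4 m)$. The pairwise method of [6] does not reach this bound: all its optimal solutions can be worse than the best linear rule by a factor of order $m/\log^2 m$.

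**Keywords:** Optimization, multiple classification, minimax approach, Chebyshev inequality, convex function

## 1. Introduction

A classification rule must often be chosen from a few moments of each class, without knowledge of the distributions. It is then natural to judge the rule by its error under the least favorable distributions having those moments.

For two classes with given mean vectors and covariance matrices, Isii and Taga [5] study minimax errors of both general and linear rules. Lanckriet et al. [8] compute a minimax linear rule by solving a Second Order Cone Programming problem (SOCP). Kitahara, Mizuno, and Nakata [7] show that quadratic and convex versions of the binary problem are already solved by the linear one.

In [6], the same three authors treat $m$ classes at once by comparing $m$ linear functions. Their aim is to minimize the worst-case misclassification probability $\bar\alpha$ of the worst class. They replace it by a pairwise probability $\bar\beta$, prove $\bar\beta\le\bar\alpha\le(m-1)\bar\beta$, and minimize $\bar\beta$ through a parametric SOCP.

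This approach can lose accuracy in two places: in the replacement of $\bar\alpha$ by $\bar\beta$, and in the form of the rule. A better algorithm might remove the first loss, but no algorithm can remove the second. It is known that the regions of a linear rule form a power diagram [1], and that such rules are less expressive than one-against-one rules, see Daniely et al. [3]. These facts do not determine the loss when the classes are specified by moments.

In this paper, we determine the exponent of the second loss for classes with a common covariance matrix. This is the classical setting of linear discriminant analysis, and it looks favorable to linear rules, since the Bayes rule for normal distributions is linear. Let $\rho(m)$ be the supremum, over all dimensions and all such instances, of the ratio between the best $\bar\alpha$ of linear rules and the best $\bar\alpha$ of all rules. The inequality of [6] gives $\rho(m)=O(m)$, and we know of no better published bound. We prove that
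$$\rho(m)=m^{2/5+o(1)}.$$
Thus the guarantee obtained from [6] can be improved by a factor of about $m^{3/5}$, and no choice of linear functions improves it further by a power of $m$.

Our proofs use several standard tools. These are the duality behind multivariate Chebyshev inequalities [9, 11], partitions defined by tangent planes of a convex function [2], chaining [4], and canonical paths [10].

Section 2 reviews the model and states the main theorem. Section 3 gives the lower bounds, first for the pairwise method and then for all linear rules. The upper bound is proved in Section 4, and Section 5 contains concluding remarks.

## 2. A Minimax Model with a Common Covariance Matrix

Let $M=\{1,\dots,m\}$ with $m\ge2$. Class $i\in M$ has mean vector $\mu_i\in\Re^n$, and the mean vectors are distinct. All the classes have the same positive definite covariance matrix. After a linear change of variables it is $\sigma^2I$, where we are free to choose $\sigma>0$.

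A *rule* is a family of disjoint Borel sets $R_i\subset\Re^n$, $i\in M$. Its worst-case misclassification probability is
$$\bar\alpha=\max_{i\in M}\ \sup_{x\sim(\mu_i,\sigma^2I)}\Pr\{x\notin R_i\},$$
where the supremum runs over all distributions with the indicated moments. A rule is *linear* if
$$R_i=\{x\mid f_i(x)>f_j(x)\text{ for all }j\ne i\},\qquad f_i(x)=a_i^Tx+b_i .$$
This is the definition in [6] with the signs of the $f_i$ reversed. We denote the infima of $\bar\alpha$ over linear rules and over all rules by $\bar\alpha_{\rm lin}$ and $\bar\alpha_{\rm all}$. Then $\rho(m)$ is the supremum of $\bar\alpha_{\rm lin}/\bar\alpha_{\rm all}$ over all $n$, all mean vectors, and all common covariance matrices.

Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

**Theorem 2.1** *For every $m\ge2$,*
$$\frac{m^{2/5}}{C\log^3m}\le\rho(m)\le C\,m^{2/5}\log^4m .$$

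The two inequalities follow from Theorems 3.1 and 4.1, together with the trivial bound $\rho(m)\ge1$ for small $m$.

For a linear rule, we define the margins $s_{ij}=f_i(\mu_i)-f_j(\mu_i)$. They satisfy
$$s_{ij}+s_{ji}=(a_j-a_i)^T(\mu_j-\mu_i). \tag{2.1}$$
In this notation, the pairwise problem of [6] is
$$\begin{array}{ll}\max&\eta\\ \text{subject to}& s_{ij}\ge\eta\,\sigma\|a_i-a_j\|,\quad s_{ij}>0,\quad i\ne j,\end{array} \tag{2.2}$$
and its optimal solutions have $\bar\beta=1/(1+\eta^2)$.

For a positive semidefinite matrix $P$, we write $\|z\|_P=(z^TPz)^{1/2}$ and $E(\mu,P)=\{x\mid\|x-\mu\|_P<1\}$. The next lemma is a form of Chebyshev duality [9, 11]. A proof is included in the Appendix.

**Lemma 2.1** *Let $R$ be a Borel set and $w=\sup_{x\sim(\mu,\sigma^2I)}\Pr\{x\notin R\}$.*

*(a) If $E(\mu,P)\subset R$, then $w\le\sigma^2\operatorname{tr}P$.*

*(b) If $w<1/2$, there is $P\succeq0$ with $E(\mu,P)\subset R$ and $\sigma^2\operatorname{tr}P\le2w$.*

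For a linear rule, $f_i(\mu_i+z)-f_j(\mu_i+z)=s_{ij}-(a_j-a_i)^Tz$. Hence $E(\mu_i,P)\subset R_i$ holds if and only if
$$s_{ij}>0\quad\text{and}\quad|(a_j-a_i)^Tz|\le s_{ij}\|z\|_P\qquad\text{for all }j\ne i,\ z\in\Re^n. \tag{2.3}$$

If $\delta$ is the least distance between two mean vectors, Lemma 2.1 gives $\bar\alpha_{\rm all}\ge\frac12\min\{1,\sigma^2/\delta^2\}$. The nearest mean rule has $\eta=\delta/(2\sigma)$. So the inequality $\bar\alpha\le(m-1)\bar\beta$ yields $\rho(m)\le8(m-1)$, which is the bound mentioned in Section 1.

## 3. Lower Bounds for Linear Rules

In Section 3.1, we show that the pairwise problem can lose almost the whole factor $m$. In Sections 3.2 and 3.3, we construct an instance on which every linear rule fails.

### 3.1. An example for the pairwise problem

**Proposition 3.1** *Let $m=2^d$ with $d\ge2$. There is an instance with a common covariance matrix such that every optimal solution of (2.2) has $\bar\alpha\ge1/2$, while $\bar\alpha_{\rm lin}\le9d^2/(m-1)$.*

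**Proof:** Index the classes by $u\in\{0,1\}^d$. Put $\mu_u=(u,\sqrt d\,\mathbf 1_u)\in\Re^d\times\Re^m$, where $\mathbf 1_u$ is a coordinate unit vector, and $\sigma^2=9d/(4(m-1))$. The regions of the functions $f_u(x)=\sum_{k\le d}u_k(x_k-\frac12)$ contain the sets $E(\mu_u,P)$, where $P$ is four times the projection onto $\Re^d$. Hence $\bar\alpha_{\rm lin}\le4d\sigma^2=9d^2/(m-1)$.

The least distance $\delta$ is attained by all pairs $u,v$ which are adjacent in the cube. For such a pair, (2.1) and (2.2) give
$$2\eta\sigma\|a_u-a_v\|\le s_{uv}+s_{vu}\le\delta\|a_u-a_v\| .$$
At an optimal solution, $\eta=\delta/(2\sigma)$ and equality holds. Thus $s_{uv}=s_{vu}$ and $a_u-a_v=t_{uv}(\mu_u-\mu_v)$ with $t_{uv}>0$. Sum the latter identity around a 4-cycle of the cube. Since the mean vectors are linearly independent, its four coefficients $t_{uv}$ are equal. Any two edges with a common vertex lie on a 4-cycle, so all the $t_{uv}$ are equal. The solution is therefore the nearest mean rule.

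Suppose that this rule has $\bar\alpha<1/2$, and take $P$ for Class $u$ from Lemma 2.1(b). For $v\ne u$, apply (2.3) with $z=(0,\mathbf 1_v)$. As $\|\mu_u-\mu_v\|^2\le3d$, we get $\|z\|_P^2\ge4/(9d)$. Summing over $v$ gives $\sigma^2\operatorname{tr}P\ge1>2\bar\alpha$, a contradiction. □

### 3.2. An instance built on the cube

**Theorem 3.1** *For every sufficiently large $m$, there is an instance with $m$ classes and a common covariance matrix such that*
$$\bar\alpha_{\rm lin}\ge\frac12\qquad\text{and}\qquad\bar\alpha_{\rm all}\le C\,m^{-2/5}\log^3m .$$
*The second bound is attained by a one-against-one rule in which each comparison tests a single coordinate against a threshold.*

Let $d$ be large, let $r$ be the largest integer satisfying
$$480^2\,r^4d^3\le2^d, \tag{3.1}$$
and put $\sigma=1/r$. The space has $d$ *cube coordinates* and one further coordinate for each edge $e$ of the cube $\{0,1\}^d$.

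Each vertex $u$ of the cube gives a class with mean $(u,0)$. For each edge $e=\{u,v\}$, we fix an orientation and add $2r$ classes with means
$$\Big(u+\frac{t}{2r+1}(v-u),\ y_t\mathbf 1_e\Big),\qquad t=1,\dots,2r,$$
where the *heights* are
$$(y_1,\dots,y_{2r})=(2,4,\dots,2r,\ 2r-1,2r-3,\dots,1).$$
These means form a path from $(u,0)$ to $(v,0)$. It climbs to height $2r$ in its own coordinate and then descends. The number of classes is $m_d=2^d(1+dr)$, which is of order $r^5d^4$.

We first describe a good rule. Each class lies over a *face* of the cube, namely its vertex or its edge. The class *uses* the cube coordinates and the coordinates of all edges which meet its face. These are fewer than $3d$ coordinates. Let $R_i$ be the open box of points which differ from $\mu_i$ by less than $1/2$ in every coordinate used by Class $i$.

For any two classes, the means differ by at least 1 in some coordinate used by both. If their faces are disjoint, a cube coordinate has this property. Otherwise one of the faces is an edge $e$ which meets the other face. Then both classes use the coordinate $e$, and their values in it are distinct integers.

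Hence any two boxes are separated by a threshold on one coordinate, and a point of $R_i$ wins all the comparisons involving Class $i$. By Lemma 2.1(a), this rule has
$$\bar\alpha\le\frac{12d}{r^2}\le C\,m_d^{-2/5}\log^{13/5}m_d .$$

For a general $m$, take the largest $d$ with $m_d\le m$. The ratio $m/m_d$ is bounded. Add classes with means $(k,0,\dots,0)$ and regions $\{x\mid|x_1-k|<1/2\}$ for $k=2,3,\dots$, until there are $m$ classes. The bound $12d/r^2$ remains valid, and the argument below does not involve the added classes.

### 3.3. Failure of every linear rule

Suppose that a linear rule has $\bar\alpha<1/2$. Lemma 2.1(b) gives matrices $P_i$ satisfying (2.3) with $\operatorname{tr}P_i\le r^2$. By (2.1) and (2.3), the vectors $a_i$ are distinct, and
$$|(a_j-a_i)^Tz|\le\|z\|_{P_i}\,(a_j-a_i)^T(\mu_j-\mu_i)\qquad\text{for all }i,j,z. \tag{3.2}$$

Let $c$ be a vertex of the cube. We call an edge $e$ *good for $c$* if the diagonal entry $(P_c)_{ee}$ is at most $(240\,r\,d^{3/2})^{-2}$. By the trace bound and (3.1), at most $2^d/4$ edges are not good for $c$.

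**Lemma 3.1** *If $e=\{u,v\}$ is good for $c$, then*
$$\|a_u-a_v\|\le\frac1{10d}\big(\|a_u-a_c\|+\|a_v-a_c\|\big).$$

**Proof:** Let $i,j$ be consecutive classes on the path of $e$, including its ends, with $j$ the higher one. Their heights differ by some $h\in\{1,2\}$. Take $z=a_j-a_i$ in (3.2) and use $\|z\|_{P_i}\le r\|z\|$. This gives
$$\|a_j-a_i\|\le r\Big(\frac{\|a_j-a_i\|}{2r+1}+h\,(a_j-a_i)_e\Big),$$
so that $\|a_j-a_i\|\le4r(a_j-a_i)_e$. Let $p$ be the class of height $2r$ on the path. Summing from $u$ to $p$, we obtain
$$\|a_p-a_u\|\le4r\,(a_p-a_u)_e. \tag{3.3}$$

By subtracting $f_c$ from all the functions, we may assume $a_c=0$. Put $\theta=(P_c)_{ee}^{1/2}$. The inequality (3.2) with $i=c$ and $z=(0,\mathbf 1_e)$ gives
$$|(a_u)_e|\le\theta\sqrt d\,\|a_u\|,\qquad|(a_p)_e|\le\theta\big(\sqrt d\,\|a_p\|+2r|(a_p)_e|\big).$$
Since $2r\theta\le1/2$, the second inequality implies $|(a_p)_e|\le2\theta\sqrt d\,\|a_p\|$. We substitute these bounds into (3.3) and use $4r\theta\sqrt d\le1/(60d)$:
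$$\|a_p-a_u\|\le\frac{2\|a_p\|+\|a_u\|}{60d}\le\frac{3\|a_u\|+2\|a_p-a_u\|}{60d}.$$
Thus $\|a_p-a_u\|\le\|a_u\|/(10d)$. The same argument applies to $v$, and the triangle inequality finishes the proof. □

**Proof of Theorem 3.1:** It remains to derive a contradiction from Lemma 3.1. Choose vertices $c,u,v$ independently and uniformly. Join $u$ to $v$ by correcting the differing bits from left to right. A fixed edge lies on this route with probability $2^{-d}$. Hence, with probability at least $3/4$, all the edges of the route are good for $c$.

In that event, let $L$ be the maximum of $\|a_{u'}-a_u\|$ over the vertices $u'$ of the route. The route has at most $d$ edges, so Lemma 3.1 gives $L\le\frac15(\|a_u-a_c\|+L)$. Therefore
$$\|a_u-a_v\|\le\tfrac14\|a_u-a_c\|$$
holds with probability at least $3/4$.

By symmetry, the inequality with $v$ and $c$ exchanged has the same probability. Both hold with probability at least $1/2$, and together they force $a_u=a_v$, that is, $u=v$. But $u=v$ has probability $2^{-d}<1/2$. □

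## 4. A Matching Upper Bound

In this section, we show that no instance with a common covariance matrix is essentially worse than the one above.

**Theorem 4.1** *Every instance with $m$ classes and a common covariance matrix satisfies*
$$\bar\alpha_{\rm lin}\le C\,m^{2/5}(\log m)^4\,\bar\alpha_{\rm all}.$$

In Section 4.1, we reduce the problem to the construction of a convex function. This function has a coarse part, which gives large margins to most pairs of classes (Section 4.2). It also has fine parts, which give a small margin to every pair (Section 4.3). We combine them in Section 4.4.

### 4.1. Linear rules from a convex function

The theorem is trivial if $\bar\alpha_{\rm all}\ge1/2$. So take any rule with $\bar\alpha=w<1/2$, and scale the space so that $\sigma^2=2w$. Lemma 2.1(b) gives matrices $P_k\succeq0$ such that the sets $E(\mu_k,P_k)$ are disjoint and $\operatorname{tr}P_k\le1$. In particular $P_k\preceq I$, and
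$$\|x-\mu_k\|_{P_k}^2+\|x-\mu_l\|_{P_l}^2\ge1\qquad\text{for all }x\text{ and all }k\ne l. \tag{4.1}$$
Taking $x=\mu_l$ shows that $\|\mu_l-\mu_k\|\ge\|\mu_l-\mu_k\|_{P_k}\ge1$.

Put
$$g=m^{1/5}.$$
By Lemma 2.1(a), it suffices to find a linear rule such that, for each $i$, condition (2.3) holds with a matrix of trace at most $Cg^2\log^4m$.

For a differentiable convex function $F$, let
$$D_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x)\ge0 .$$
If $f_i$ is the tangent plane of $F$ at $\mu_i$, then $a_i=\nabla F(\mu_i)$ and $s_{ij}=D_F(\mu_i,\mu_j)$. Expanding $D_F(\mu_i+z,\mu_j)\ge0$ gives
$$(\nabla F(\mu_j)-\nabla F(\mu_i))^Tz\le D_F(\mu_i,\mu_j)+D_F(\mu_i+z,\mu_i). \tag{4.2}$$

We also need a way to add seminorms. For $Q_1,\dots,Q_k\succeq0$, there is $Q\succeq0$ such that
$$\sum_l\|z\|_{Q_l}\le\|z\|_Q\ \text{ for all }z,\qquad\sqrt{\operatorname{tr}Q}=\sum_l\sqrt{\operatorname{tr}Q_l}. \tag{4.3}$$
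Indeed, omit the zero matrices, put $q_l=\sqrt{\operatorname{tr}Q_l}$ and $Q=(\sum_lq_l)\sum_lQ_l/q_l$, and apply the Cauchy–Schwarz inequality.

### 4.2. A coarse function

For $S\subset M$ and $q\ge1$, define
$$A_S=\sum_{k\in S}P_k,\qquad H(S,q)=A_S(A_S+qI)^{-1}=I-q(A_S+qI)^{-1}.$$
Then $0\preceq H(S,q)\preceq H(M,q)\preceq I$ and $\operatorname{tr}H(S,q)\le|S|/q$.

**Lemma 4.1** *For any $x\in\Re^n$, at most $2q$ indices $k\in S$ satisfy $\|\mu_k-x\|^2_{H(S,q)}\le1/8$.*

**Proof:** Let $U$ be the set of these indices, and suppose that $\nu=|U|\ge1$. For $l\in U$, put $z_l=\mu_l-x$, $\xi_l=H(S,q)z_l$, and $\zeta_l=z_l-\xi_l$. Diagonalizing $A_S$ shows that
$$\|\xi_l\|^2+q^{-1}\|\zeta_l\|^2_{A_S}=\|z_l\|^2_{H(S,q)}\le1/8 .$$
At the point $\mu_k+\mu_l-x$, the inequality (4.1) reads $\|z_l\|_{P_k}^2+\|z_k\|_{P_l}^2\ge1$. Summing over the pairs in $U$, we get
$$\frac{\nu(\nu-1)}2\le\sum_{l\in U}\Big(2(\nu-1)\|\xi_l\|^2+2\|\zeta_l\|_{A_S}^2\Big)\le\frac\nu4\max\{\nu-1,q\}.$$
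Hence $\nu\le1+q/2\le2q$. □

**Lemma 4.2** *There is a smooth convex function $F_0$ with the following properties for each $i\in M$.*

*(a) At most $3g^3$ indices $j$ satisfy $D_{F_0}(\mu_i,\mu_j)<g^2/50$, and at most $3g^2$ indices $j$ satisfy $D_{F_0}(\mu_i,\mu_j)<g/80$.*

*(b) There is $Q\succeq0$ with $\operatorname{tr}Q\le Cg^2\log^2m$ such that $D_{F_0}(\mu_i+z,\mu_i)\le1$ whenever $\|z\|_Q\le1$.*

**Proof:** Put $K=16\ln(10m)$ and
$$H=K\big(H(M,g^3)+g^{-1}H(M,g^2)\big),\qquad\delta_{kc}=\|\mu_k-\mu_c\|_H .$$
Then $H\preceq2KI$ and $\operatorname{tr}H\le2Kg^2$. For $c\in M$, define
$$S_c=\{k\in M\mid\delta_{kc}^2\le K/8\},\qquad H_c=g^{-1}H(S_c,g^2).$$
Lemma 4.1 gives $|S_c|\le2g^3$, so $\operatorname{tr}H_c\le2$. Also $H_c\preceq H/K$. Let
$$\psi_c(x)=\|x\|_H^2-\|x-\mu_c\|^2_{H-H_c},\qquad\Psi(x)=\ln\sum_{c\in M}e^{\psi_c(x)},\qquad F_0=g^2\Psi .$$
Each $\psi_c$ has Hessian $2H_c\succeq0$, so $\Psi$ is convex.

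Consider the probability distributions $\pi_i(c)=e^{\psi_c(\mu_i)-\Psi(\mu_i)}$ on $M$. From $\Psi(\mu_i)\ge\psi_i(\mu_i)$ and $H-H_c\succeq H/2$, we have
$$\pi_i(c)\le e^{-\delta_{ic}^2/2},\qquad\pi_i(S_i)\ge1-me^{-K/16}=0.9. \tag{4.4}$$

(a) A direct calculation gives
$$D_\Psi(\mu_i,\mu_j)=\sum_c\pi_j(c)\ln\frac{\pi_j(c)}{\pi_i(c)}+\sum_c\pi_j(c)\|\mu_i-\mu_j\|^2_{H_c}, \tag{4.5}$$
and both sums are nonnegative.

If $D_\Psi(\mu_i,\mu_j)<1/50$, Pinsker's inequality shows that $\pi_i$ and $\pi_j$ differ by at most $0.1$ on every set. Since $c\in S_j$ is equivalent to $j\in S_c$, (4.4) gives $\pi_i\{c\mid j\in S_c\}\ge0.8$. Summing over $j$ shows that there are at most $2g^3/0.8\le3g^3$ such indices.

Now suppose that $D_\Psi(\mu_i,\mu_j)<1/(80g)$. By Markov's inequality for the second sum in (4.5), the event $\|\mu_i-\mu_j\|^2_{H_c}>1/(8g)$ has $\pi_j$-probability at most $0.1$. Therefore
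$$\pi_i\big\{c\ \big|\ j\in S_c,\ \|\mu_j-\mu_i\|^2_{H(S_c,g^2)}\le1/8\big\}\ge0.7 .$$
For each $c$, Lemma 4.1 allows at most $2g^2$ indices $j$ in this event. So there are at most $2g^2/0.7\le3g^2$ such indices.

(b) Put $y_c=2(H-H_c)(\mu_c-\mu_i)$ and $X_c=y_c^Tz+\|z\|^2_{H_c}$. Then
$$\psi_c(\mu_i+z)=\psi_c(\mu_i)+2\mu_i^THz+X_c .$$
Writing $\mathbb E$ for the expectation over $c\sim\pi_i$, we obtain
$$D_\Psi(\mu_i+z,\mu_i)=\ln\mathbb E\,e^{X_c}-\mathbb E\,y_c^Tz\le\mathbb E\big(e^{X_c}-1-X_c\big)+\mathbb E\|z\|^2_{H_c}.$$
Assume that $\|z\|_H^2\le1/K$. Then $|X_c|\le1+2\delta_{ic}/\sqrt K$ and $X_c^2\le2(y_c^Tz)^2+2\|z\|^2_{H_c}$. Using $e^X-1-X\le X^2e^{|X|}$, we get $D_\Psi(\mu_i+z,\mu_i)\le\|z\|_U^2$, where
$$U=\sum_c\omega_c\,(2y_cy_c^T+3H_c),\qquad\omega_c=\pi_i(c)\,e^{1+2\delta_{ic}/\sqrt K}.$$

Since $\|y_c\|^2\le8K\delta_{ic}^2$, we have $\operatorname{tr}U\le\sum_c\omega_c(16K\delta_{ic}^2+6)$. The terms with $\delta_{ic}^2\le K$ contribute at most $CK^2$. For the others, (4.4) gives $\omega_c\le e^{1-\delta_{ic}^2/4}$, so they contribute at most $CKme^{-K/8}\le CK$. The matrix $Q=KH+g^2U$ therefore has the required properties. □

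### 4.3. Fine functions

The function $\|x\|^2$ would give every pair a margin of at least 1, but its gradients can be large in too many directions. The next lemma replaces it by functions whose gradients are controlled outside a subspace of small dimension.

**Lemma 4.3** *The set $M$ can be partitioned into at most $C\log^2m$ sets. For each set $T$ of the partition, there are a differentiable convex function $F_T$, a number $\kappa\in(0,8]$, a subspace $V$ with $\dim V\le4g^4/\kappa$, and a matrix $W\succeq0$ with $\operatorname{tr}W\le Cg^6$, such that the following hold.*

*(a) $D_{F_T}(\mu_i,\mu_j)\ge1/5$ for all $j\in T$ and $i\in M\setminus\{j\}$.*

*(b) $|\nabla F_T(x)^Tz|\le\|z\|_W$ for all $x\in\Re^n$ and $z\in V^\perp$.*

*(c) For each $x$, there is $B\succeq0$ with $\operatorname{tr}B\le8g$ such that $D_{F_T}(x+z,x)\le C\kappa\|z\|^2+\|z\|_B^2$ for all $z$.*

**Proof:** Let $\mathcal L$ be the set of powers of two in $[1/8,g]$. Let $N_i(t)$ be the number of mean vectors at distance at most $t$ from $\mu_i$. Choose $\ell_i\in\mathcal L$ minimizing $N_i(4\ell)/\ell$, and let $\kappa_i$ be the minimum value rounded up to a power of two. Since $N_i(1/2)=1$, we have $1/g\le\kappa_i\le8$.

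We partition $M$ according to the pair $(\ell_i,\kappa_i)$. This gives at most $C\log^2m$ sets. Fix one set $T$, with pair $(\ell,\kappa)$. For $i\in T$,
$$1\le N_i(4\ell)\le\kappa\ell,\qquad N_i(4t)\ge\kappa t/2\quad(t\in\mathcal L). \tag{4.6}$$
In particular, any ball of radius $2\ell$ contains at most $\kappa\ell$ of the points $\mu_k$, $k\in T$.

*Step 1: the subspace.* For $t\in\mathcal L$, let $\mathcal N_t$ be a maximal subset of $\{\mu_k\mid k\in T\}$ with mutual distances greater than $8t$. The balls of radius $4t$ around its points are disjoint, so (4.6) gives $|\mathcal N_t|\le2m/(\kappa t)$. The same bound holds for $\mathcal N_{1/16}=\{\mu_k\mid k\in T\}$.

Link each point of $\mathcal N_{t/2}$ to a nearest point of $\mathcal N_t$. This produces at most $4m/(\kappa t)$ difference vectors, each of length at most $8t$. The sum $Z_t$ of their outer products has trace at most $256\,mt/\kappa$.

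Let $V$ be the span of $\mathcal N_t$ for the largest $t\in\mathcal L$. This $t$ exceeds $g/2$, so $\dim V\le4g^4/\kappa$. Following the links from $\mu_k$ gives $|\mu_k^Tz|\le\sum_t\|z\|_{Z_t}$ for $z\in V^\perp$. By (4.3) and summation of a geometric series, there is $Z\succeq0$ such that
$$|\mu_k^Tz|\le\|z\|_Z\quad(k\in T,\ z\in V^\perp),\qquad\operatorname{tr}Z\le Cg^6/\kappa. \tag{4.7}$$

*Step 2: a preliminary function.* Fix a smooth function $\chi:\Re\to[0,1]$ which equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Put
$$\chi_k(x)=\chi\big(\|x-\mu_k\|^2/\ell^2\big),\qquad h_k(x)=\big(1+\|x-\mu_k\|^2_{P_k}\big)^{1/2}-1 .$$
We have
$$0\le h_k(x)\le\|x-\mu_k\|,\qquad|\nabla h_k(x)^Tz|\le\|z\|_{P_k},\qquad0\preceq\nabla^2h_k\preceq P_k .$$
Also $\|\nabla\chi_k\|\le C/\ell$, and $\|\nabla^2\chi_k\|\le C/\ell^2$ in operator norm. Since $h_k\le\ell$ on the support of $\chi_k$,
$$\|\nabla(\chi_kh_k)\|\le C,\qquad\|\nabla^2(\chi_kh_k)-\chi_k\nabla^2h_k\|\le C/\ell .$$
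Any point lies in the supports of at most $\kappa\ell$ functions $\chi_k$, $k\in T$. Hence, for a sufficiently large absolute constant $C_0$, the function
$$\Phi(x)=C_0\kappa\|x\|^2+\sum_{k\in T}\chi_k(x)h_k(x)$$
is convex and satisfies
$$2\kappa I\preceq\nabla^2\Phi-\sum_{k\in T}\chi_k\nabla^2h_k\preceq C\kappa I. \tag{4.8}$$

We record three properties of $\Phi$. First,
$$D_\Phi(x,\mu_j)\ge h_j(x)/2\qquad(j\in T,\ x\in\Re^n). \tag{4.9}$$
If $\|x-\mu_j\|\le\ell/2$, this holds because $\nabla^2\Phi\succeq\nabla^2h_j$ on the segment from $\mu_j$ to $x$. Otherwise, (4.8) and $\kappa\ell\ge1$ give $D_\Phi(x,\mu_j)\ge\kappa\|x-\mu_j\|^2\ge\|x-\mu_j\|/2$.

Second, $\Phi$ has property (c). Let $B$ be the sum of the $P_k$ with $k\in T$ and $\|\mu_k-x\|\le2\ell$. Then $\operatorname{tr}B\le\kappa\ell\le8g$. For $\|z\|\le\ell$, the inequality in (c) follows from (4.8). For $\|z\|>\ell$, we use that $\sum_k\chi_kh_k$ has Lipschitz constant at most $C\kappa\ell$. Its contribution to $D_\Phi(x+z,x)$ is then at most $C\kappa\ell\|z\|\le C\kappa\|z\|^2$.

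Third, for $j\in T$,
$$\nabla\Phi(\mu_j)=2C_0\kappa\mu_j+\sum_{k\in T}\lambda_k(\mu_j-\mu_k)+\sum_{k\in T}\chi_k(\mu_j)\nabla h_k(\mu_j),$$
where $|\lambda_k|\le C/\ell$ and each sum has at most $\kappa\ell$ nonzero terms. For $z\in V^\perp$, (4.7) and the Cauchy–Schwarz inequality give
$$|\nabla\Phi(\mu_j)^Tz|+\|z\|_{P_j}\le C\kappa\|z\|_Z+(\sqrt{\kappa\ell}+1)\|z\|_{A_M}\le\|z\|_W, \tag{4.10}$$
where $W$ is obtained from (4.3) and does not depend on $j$. Since $\operatorname{tr}A_M\le g^5$ and $\kappa\ell\le8g$, we have $\operatorname{tr}W\le Cg^6$.

*Step 3: truncation of the gradients.* Define the infimal convolution
$$F_T(x)=\min_{z\in V^\perp}\{\Phi(x-z)+\|z\|_W\}.$$
The minimum is attained because $\Phi$ is coercive. The function $F_T$ is convex, and $F_T\le\Phi$.

Let $z$ attain the minimum at $x$, and put $x'=x-z$. Then, for all $y$,
$$F_T(x+y)-F_T(x)\le\Phi(x'+y)-\Phi(x').$$
A convex function touched from above by a differentiable function is differentiable at the point of contact. So $\nabla F_T(x)=\nabla\Phi(x')$ and $D_{F_T}(x+y,x)\le D_\Phi(x'+y,x')$. This proves (c).

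By definition, $F_T(x+z)\le F_T(x)+\|z\|_W$ for all $z\in V^\perp$. This proves (b).

For (a), fix $j\in T$ and put
$$\varphi(x)=\Phi(\mu_j)+\nabla\Phi(\mu_j)^T(x-\mu_j)+h_j(x)/2 .$$
By (4.10) and (4.9), for every $z\in V^\perp$,
$$\varphi(x)\le\varphi(x-z)+\|z\|_W\le\Phi(x-z)+\|z\|_W .$$
Hence $\varphi\le F_T\le\Phi$. The three functions thus have the same value and gradient at $\mu_j$. It follows that $D_{F_T}(\mu_i,\mu_j)\ge h_j(\mu_i)/2\ge(\sqrt2-1)/2>1/5$. □

### 4.4. Combination of the functions

**Proof of Theorem 4.1:** Take the linear rule given by the tangent planes of $F=F_0+\sum_TF_T$ at the mean vectors. Its margin $s_{ij}$ is the sum of the nonnegative contributions of the summands. In particular, $s_{ij}\ge1/5$ for all $i\ne j$ by Lemma 4.3(a).

Fix $i$. For one summand $G$ of $F$ at a time, write $v_j=\nabla G(\mu_j)-\nabla G(\mu_i)$. We bound $|v_j^Tz|/s_{ij}$ by a seminorm of $z$ which does not depend on $j$.

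Let $G=F_0$, and take $Q$ from Lemma 4.2(b). For $\|z\|_Q\le1$, (4.2) gives $v_j^Tz\le s_{ij}+1\le6s_{ij}$. Hence, for all $z$,
$$|v_j^Tz|/s_{ij}\le6\|z\|_Q,\qquad\operatorname{tr}Q\le Cg^2\log^2m. \tag{4.11}$$

Now let $G=F_T$. Take $B$ from Lemma 4.3(c) at $x=\mu_i$, and put $J=C\kappa I+B$. By (4.2), $v_j^Tz\le s_{ij}+\|z\|_J^2$ for all $z$. Optimizing over the scale of $z$ gives
$$|v_j^Tz|\le2\sqrt{s_{ij}}\,\|z\|_J. \tag{4.12}$$
We call $j\ne i$ *far* if $s_{ij}\ge g^2/50$, and *near* otherwise.

Let $\Pi$ be the orthogonal projection onto $V$. For a far index, we apply (4.12) to $\Pi z$ and Lemma 4.3(b) to $(I-\Pi)z$. This gives
$$\frac{|v_j^Tz|}{s_{ij}}\le\frac Cg\|\Pi z\|_J+\frac C{g^2}\|(I-\Pi)z\|_W. \tag{4.13}$$
We have $\operatorname{tr}(\Pi J\Pi)\le C\kappa\dim V+8g\le Cg^4$ and $\operatorname{tr}W\le Cg^6$. So both terms are seminorms whose matrices have trace at most $Cg^2$.

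For a near index, (4.12) gives $|v_j^Tz|\le C\sqrt{s_{ij}}\|z\|+2\sqrt{s_{ij}}\|z\|_B$. The right side is the support function of the sum of a ball and a possibly degenerate ellipsoid. Hence $v_j=v_j'+v_j''$, where $\|v_j'\|\le C\sqrt{s_{ij}}$ and $|(v_j'')^Tz|\le2\sqrt{s_{ij}}\|z\|_B$ for all $z$. It follows that
$$\frac{|v_j^Tz|}{s_{ij}}\le\|z\|_Y+5\|z\|_B,\qquad Y=\sum_{k\text{ near}}\frac{v_k'(v_k')^T}{s_{ik}^2}. \tag{4.14}$$
By Lemma 4.2(a), there are at most $3g^3$ near indices, and at most $3g^2$ of them have margin below $g/80$. Therefore
$$\operatorname{tr}Y\le C\sum_{k\text{ near}}\frac1{s_{ik}}\le C\Big(3g^2\cdot5+3g^3\cdot\frac{80}g\Big)\le Cg^2 .$$

Finally, use (4.3) to add the seminorm in (4.11) and those in (4.13) and (4.14) for all the sets $T$. We obtain a matrix $Q_i$ which satisfies (2.3) and
$$\sqrt{\operatorname{tr}Q_i}\le Cg\log m+Cg\log^2m .$$
By Lemma 2.1(a), the linear rule has $\bar\alpha\le2w\cdot Cg^2\log^4m$. Letting $w$ tend to $\bar\alpha_{\rm all}$ completes the proof. □

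## 5. Conclusions

We have measured the cost of using $m$ linear functions in the minimax model of [6], for classes with a common covariance matrix. Theorem 3.1 shows that the cost can be a factor $m^{2/5}$, and Theorem 4.1 shows that it is never larger, in both cases up to powers of $\log m$. By Proposition 3.1, minimizing the pairwise probability can cost almost a factor $m$, so the optimal exponent requires a different choice of the linear functions.

These results concern the largest error among the classes, which is the criterion of [6]. The instance of Theorem 3.1 has dimension $m^{4/5+o(1)}$, and we have not determined the ratio when the dimension is much smaller. It also remains open to find the exact power of the logarithm. Theorem 4.1 is proved here as an existence result, and it would be useful to have a practical convex program with the same guarantee.

## A. Proof of Lemma 2.1

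We may assume that $\mu=0$ and $\sigma=1$. Part (a) is Markov's inequality, since the expectation of $\|x\|_P^2$ is $\operatorname{tr}P$.

For part (b), take finitely many points $z_1,\dots,z_k\notin R$. Let $p_l\ge0$ satisfy $\sum_lp_lz_lz_l^T\preceq I$, and put $p=\sum_lp_l$.

Suppose first that $p<1$. Put mass $p_l/2$ on each of $z_l$ and $-z_l$. Give the remaining mass $1-p$ to a centered normal distribution with covariance matrix $(I-\sum_lp_lz_lz_l^T)/(1-p)$. The resulting distribution has mean $0$ and covariance matrix $I$, so $p\le2w$. The case $p\ge1$ cannot occur, because scaling the $p_l$ down would then produce a total in $(2w,1)$.

Thus $p\le2w$ always holds. In particular, no $z_l$ is zero, and the problem
$$\min\{\operatorname{tr}P\mid P\succeq0,\ z_l^TPz_l\ge1,\ l=1,\dots,k\}$$
is strictly feasible. Its dual maximizes $p$ under the constraints above. By semidefinite duality its optimal value is at most $2w$, and the value is attained by compactness.

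The closed conditions $z^TPz\ge1$, $z\notin R$, therefore have the finite intersection property in the compact set $\{P\succeq0\mid\operatorname{tr}P\le2w\}$. Some $P$ satisfies all of them, which means that $E(0,P)\subset R$. □
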